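# Subanalytic differential inclusions with free time

Claude

*Autonomous unpublished manuscript*

ABSTRACT. — We prove necessary conditions for free-time differential inclusion problems in which the multifunction has a bounded subanalytic graph and compact convex values. No continuity is required in time or state, and the solution may meet the singularities in an arbitrary set of times. Every such multifunction is shown to be Lipschitz along finitely many vector fields which span the strata of a finite stratification. A maximum principle, with an adjoint inclusion for the momenta of these fields, follows for each solution that does not graze a characteristic stratum and that satisfies a hypothesis at its endpoints. For autonomous, locally controllable Lagrange problems of this class with fixed ends, no solution is excluded.

*Key words:* Differential inclusions, free time, discontinuous dynamics, essential values, Lipschitz stratifications.

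RÉSUMÉ. — Nous établissons un principe du maximum pour les inclusions différentielles à graphe sous-analytique borné et à valeurs convexes compactes, sans continuité. La solution doit éviter de raser les strates caractéristiques et vérifier une hypothèse aux extrémités.

## I. INTRODUCTION

Let us begin with the problem of minimizing $l(T,x(T))$ over times $T>0$ and absolutely continuous arcs $x$ subject to
$$\dot x(t)\in F(t,x(t))\ \text{a.e.},\qquad x(0)=x_0,\qquad (T,x(T))\in S. \tag{1.1}$$
Its Hamiltonian is $H(t,x,p)=\sup\{\langle p,v\rangle:v\in F(t,x)\}$. The general necessary conditions for this problem assume that $F$ is Lipschitz in $x$, or at least pseudo-Lipschitz near the optimal arc [8], [9], [17], [23]. Loewen, Clarke and Vinter [16] showed that no comparable regularity is needed in $t$, even when $T$ is free. They kept time apart from the state, and replaced the equation $H=0$ at the final time by a condition on essential values. (See [4] for sharper forms of that condition.)

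Two properties of the hyperplanes $t=\text{const}$ account for this result: $F$ is uniformly Lipschitz on them, and trajectories cross them transversally. Neither property is peculiar to time. Which multifunctions, irregular in all their variables, carry a family of surfaces that can take the place of these hyperplanes?

We show that the first property is always available when $F$ has compact convex values and a bounded subanalytic graph. This covers all bounded semialgebraic data. Jumps, square roots, quotients such as $y/|y|$, and empty values are allowed, on sets with arbitrary subanalytic singularities. The second property becomes a condition on the optimal arc, which holds when the arc crosses the surfaces transversally or when the system can be steered across them in every direction.

Here is the form of the result. Write $z=(t,x)$, and join the energy $h$ to the costate $p$ in the vector $\pi=(-h,p)$. There are finitely many Lipschitz vector fields $X_j$, depending only on $F$, which span the tangent spaces of a finite stratification. Along the optimal arc the maximum condition holds with a bounded $\pi$, and the momenta $\langle\pi,X_j\rangle$ are Lipschitz functions that obey an Euler–Lagrange inclusion. Where $F$ is Lipschitz this is the usual adjoint inclusion. At a singular point it says that the component of $\pi$ tangent to the stratum is continuous, which is Snell's law.

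The closest earlier results are the multiprocess and hybrid maximum principles [10], [15], [2], [3]. They treat arcs made of finitely many, or locally finitely many, pieces, with dynamics that remain Lipschitz up to the ends of each piece. The difficulty of removing the finiteness assumption is discussed in [2] and [7]. For autonomous Lagrangians that are merely Borel, the du Bois-Reymond condition is known [1], [11], but it supplies no equation for $p$. Stratified problems have also been studied by dynamic programming [6]. We know of no earlier adjoint inclusion for general semialgebraic dynamics.

Several ingredients are borrowed. The geometry rests on the Lipschitz stratifications of Mostowski [19] and Parusiński [21], [22], and the derivative estimate (4.3) is Parusiński's. Generic Lipschitz continuity of semialgebraic multifunctions is due to Daniilidis and Pang [12]. Testing stationarity along strata has a finite-dimensional precedent in [5], and propagating only tangential momenta recalls the broken bicharacteristics of [18]. Penalization followed by Ekeland's principle is standard [8], [23].

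### Frames

Throughout, $B$ is a closed unit ball, $N_E$ is the limiting normal cone to a set $E$, and $\partial l$ is the limiting subdifferential.

A *frame* on $\mathbb R^d$ is a partition into embedded $C^2$ submanifolds, called *leaves*, together with bounded Lipschitz vector fields $X_1,\dots,X_N$. We regard the fields as the columns of a matrix $X$, and require:

(F1) The range of $X(z)$ is the tangent space of the leaf through $z$.

(F2) There are bounded Borel matrix functions $A_j$, continuous on each leaf, such that $\frac{d}{ds}X_j(\zeta(s))=A_j(\zeta(s))\dot\zeta(s)$ a.e. for every absolutely continuous curve $\zeta$.

Let $\rho(z,z')\in[0,\infty]$ be the least time in which a solution of $\dot\zeta\in X(\zeta)B$ can pass from $z$ to $z'$.

LEMMA 1.1. — *Each solution of $\dot\zeta\in X(\zeta)B$ lies in one leaf, and on each leaf $\rho$ is locally equivalent to the Euclidean distance. Moreover $|z-z'|\le C\rho(z,z')$, the function $\rho$ is lower semicontinuous, and $\min\{1,\rho\}$ is a complete metric on $\mathbb R^d$.*

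*Proof.* — The equation $\dot\zeta=X(\zeta)u(s)$ can be solved locally within any leaf, and its solutions in $\mathbb R^d$ are unique. The sets of times spent in the various leaves are therefore open and disjoint, so only one is nonempty. The comparisons of distances hold because $X$ is bounded and has constant rank on each leaf. Compactness of trajectories gives lower semicontinuity. Finally, a $\rho$-Cauchy sequence $z_i$ has a Euclidean limit $z$, and $\rho(z_i,z)\le\liminf_j\rho(z_i,z_j)$. ////

Let $\Phi(\theta,z)$ be the time-one flow of the field $X(\cdot)\theta$. By (F2) each $X_j$ is $C^1$ on each leaf. Thus $\Phi(\cdot,z)$ is a $C^1$ submersion onto the leaf near $\theta=0$.

For a function $\varphi$ that is locally Lipschitz on each leaf, let $\partial_X\varphi(z)\subset\mathbb R^N$ be Clarke's generalized gradient of $\varphi(\Phi(\cdot,z))$ at $0$. By the chain rule, it is the convex hull of the limits of $X(z')^T\nabla\varphi(z')$, where $z'\to z$ within the leaf and the gradient is taken along the leaf.

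We call a multifunction $F$ *Lipschitz along the frame* if it is Borel and bounded, has compact convex values, and satisfies, for some $k$,
$$F(z')\subset F(z)+k\rho(z,z')B\qquad\text{whenever }\rho(z,z')<\infty .$$
Empty values are allowed.

## II. STATEMENT OF THE MAIN RESULT

Write $z(t)=(t,x(t))\in\mathbb R^d$, where $d=1+n$. We study the problem
$$\min\{l(z(a),z(b)):\ \dot x(t)\in F(z(t))\text{ a.e.},\ \ (z(a),z(b))\in S,\ \ g(z(t))\le0\ \ \forall t\in[a,b]\}. \tag{P}$$
A *solution* is a strong local one, as in [16]: a triple $(\bar a,\bar b,\bar x)$ with $\bar a<\bar b$ that is optimal among admissible triples with nearby end times and uniformly nearby arcs. Arcs are extended by constants outside their intervals. Put $\bar s=(\bar z(\bar a),\bar z(\bar b))$.

For $\pi=(-h,p)$, set $\mathcal H(z,\pi)=H(z,p)-h$. Let $\mathcal H_*(z,\pi)$ and $\mathcal H^*(z,\pi)$ be the lower and upper limits of $\mathcal H(z',\pi)$ as $z'\to z$, the value $z'=z$ included. Following [16], $y\in\operatorname{ess}_{t\to\tau}f(t)$ means that $\{t:|t-\tau|<\varepsilon,\ |f(t)-y|<\varepsilon\}$ has positive measure for every $\varepsilon>0$.

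The only hypothesis on the dynamics is the following.

**(H1)** The graph of $F$ is a bounded subanalytic set, and each $F(z)$ is compact and convex, possibly empty.

The other hypotheses refer to a frame. We write $M_t$ for the leaf through $\bar z(t)$.

**(H2)** The function $l$ is locally Lipschitz and $S$ is closed. The function $g$ is continuous and Lipschitz with respect to $\rho$. (Every Lipschitz $g$ qualifies.)

**(H3)** The triple $(\bar a,\bar b,\bar x)$ solves (P), and it does not *graze a characteristic leaf*. That is, for each $\tau\in[\bar a,\bar b]$ and each $\nu\ne0$ normal to $M_\tau$ at $\bar z(\tau)$,
$$(0,0)\notin\operatorname*{ess}_{t\to\tau}\big(\mathcal H(\bar z(t),\nu),\ \langle\nu,\dot{\bar z}(t)\rangle\big).$$

**(H4)** Each end $\tau=\bar a,\bar b$ is of one of two kinds.

* *Pinned:* every point of $S$ near $\bar s$ has its $\tau$-endpoint in $M_\tau$.
* *Loose:* $g(\bar z(\tau))<0$; near $\bar z(\tau)$ the values of $F$ are nonempty and each $F(t,\cdot)$ is upper semicontinuous; and $0\notin[\mathcal H_*(\bar z(\tau),\nu),\mathcal H^*(\bar z(\tau),\nu)]$ for each $\nu\neq0$ normal to $M_\tau$ at $\bar z(\tau)$.

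Any end can be made pinned by shrinking $S$, at the price of a weaker transversality condition. Hypothesis (H3) is empty at times when $M_\tau$ is open. It holds at a hypersurface crossed with normal speed bounded away from zero. It also holds under normal controllability, that is, if $\mathcal H(\bar z(t),\nu)\ge\delta|\nu|$ for some $\delta>0$, all normals $\nu$, and almost all $t$ near $\tau$.

We use the notation $Z(t)=X(\bar z(t))$, $\operatorname{Gr}_MF=\{(z,v):z\in M,\ v\in F(z)\}$, and
$$\partial_X^+g(z)=\operatorname{co}\{\lim\gamma_i:\gamma_i\in\partial_Xg(z_i),\ z_i\to z,\ g(z_i)>0\}.$$

THEOREM 2.1. — *Assume* (H1). *Then $F$ is Lipschitz along a frame with finitely many leaves, all subanalytic. The open set $U$ of points near which $F$ is nonempty-valued and Lipschitz is a single leaf, unless it is empty.*

*If* (H2)–(H4) *hold for this frame, there exist $\lambda\ge0$, vectors $\pi^a,\pi^b\in\mathbb R^d$, bounded measurable functions $\pi=(-h,p)$, $\eta$ and $\gamma$, and a nonnegative measure $\mu$, with $\lambda+\|\pi\|_\infty+\mu[\bar a,\bar b]=1$, such that the function*
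$$m(t)=Z(\bar a)^T\pi^a+\int_{\bar a}^t(\dot Z^T\pi+\eta)\,ds+\int_{[\bar a,t]}\gamma\,d\mu$$
*and these multipliers satisfy*
$$h(t)=\langle p(t),\dot{\bar x}(t)\rangle=H(\bar z(t),p(t))\quad\text{a.e.}, \tag{2.1}$$
$$m(t)=Z(t)^T\pi(t)\ \text{ a.e.},\qquad m(\bar b)=Z(\bar b)^T\pi^b, \tag{2.2}$$
$$(\eta,\pi)\in\operatorname{co}\big\{(Z^T\xi,\pi'):\ \pi'=(-\langle p',\dot{\bar x}\rangle,p'),\ Z^T\pi'=m,\ (\xi,p')\in N_{\operatorname{Gr}_{M_t}F}(\bar z,\dot{\bar x})\big\}\quad\text{a.e.}, \tag{2.3}$$
$$(\pi^a,-\pi^b)\in\lambda\,\partial l(\bar s)+N_S(\bar s), \tag{2.4}$$
$$\gamma(t)\in\partial_X^+g(\bar z(t))\quad\mu\text{-a.e.} \tag{2.5}$$
*At each loose end $\tau$, the corresponding vector $\pi^\tau$ also satisfies*
$$\mathcal H_*(\bar z(\tau),\pi^\tau)\le0\le\mathcal H^*(\bar z(\tau),\pi^\tau). \tag{2.6}$$

To interpret these conditions, take $g\equiv-1$, so that $\mu=0$. On $U$ the matrix $Z$ has full rank, which forces $\pi'=\pi$ in (2.3). We recover the usual inclusion $\dot\pi\in\operatorname{co}\{\xi:(\xi,p)\in N_{\operatorname{Gr}F}\}$.

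At any time $\tau$, a vector tangent to $M_\tau$ has the form $Z(\tau)\theta$, and (2.2) gives
$$|\langle\pi(t),Z(\tau)\theta\rangle-\langle m(\tau),\theta\rangle|\le C|\theta|\,|t-\tau|\qquad\text{for a.e. }t.$$
Thus tangential momentum is conserved at every contact with a stratum, including accumulation points of contacts.

For Lagrange problems, (H3) can be checked without knowing the frame.

COROLLARY 2.2. — *Let $L$ take values in $\mathbb R\cup\{+\infty\}$, be convex and lower semicontinuous in the velocity, and have a bounded subanalytic graph over its effective domain. Let $\bar x$ give a finite minimum to $\int L$ among arcs with the same end times and endpoints. Suppose that for some $\delta>0$ one of the following holds:*

(a) *$L=L(x,v)$, and $L(x,\cdot)$ is finite on $\delta B$ unless it is identically $+\infty$;*

(b) *$L=L(t,x,v)$, and $L(t,\bar x(t),\cdot)$ is finite on $\dot{\bar x}(t)+\delta B$ for almost all $t$.*

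*Adjoin the accumulated cost as a state, and put $F=\{(v,r):L\le r\le R\}$, where $R$ exceeds the finite values of $L$. Then* (2.1)–(2.4) *hold with $\mu=0$ and nontrivial multipliers, for a frame with finitely many leaves that depends only on $L$. The costate of the cost is $-\lambda$. In case* (a) *$h$ is constant, and in case* (b) *$\lambda>0$.*

Hypothesis (H3) cannot be omitted from Theorem 2.1. Let $F=[0,\sqrt x]$ for $|t|\le2$ and $0\le x\le2$, with empty values elsewhere, and maximize $x(1)$ subject to $x(0)=0$. The solution $\bar x=t^2/4$ grazes the line $x=0$. For $t>0$ it lies in $U$, where (2.1)–(2.4) force $p=\lambda/t$ and $h=\lambda/2$. Hence no bounded nontrivial multipliers exist.

A second limitation is shared with the hybrid principles. Away from the ends, the conditions compare $\bar x$ only with arcs that visit the same leaves in the same order. They do not detect a gain from changing that order.

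## III. INCLUSIONS THAT ARE LIPSCHITZ ALONG A FRAME

We first treat the case in which a suitable frame is given. Subanalyticity plays no part here, and the leaves may be uncountable in number.

THEOREM 3.1. — *Let $F$ be Lipschitz along a frame for which* (H2)–(H4) *hold. Then there are multipliers as described in Theorem 2.1.*

The setting of [16], with constant bounds and the state constraint always in force, corresponds to the leaves $\{t\}\times\mathbb R^n$ and the fields $\partial/\partial x_j$. The unit normals give $\mathcal H=\pm1$, so (H3) is automatic, and (H4) follows from the hypothesis (H6) of that paper. After $F$ is suitably redefined on a null set of times, (2.6) is its condition on essential values.

### Test curves

There is $\delta>0$ such that, for almost all $t$ and all $\pi$,
$$4\delta|\pi|\le|Z(t)^T\pi|+|\mathcal H(\bar z(t),\pi)|+|\langle\pi,\dot{\bar z}(t)\rangle|. \tag{3.1}$$
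Indeed, fix $\tau$ and a unit vector $\nu$. If $Z(\tau)^T\nu\neq0$, such an inequality holds near $(\tau,\nu)$ by continuity. Otherwise $\nu$ is normal to $M_\tau$, and it holds near $(\tau,\nu)$ by (H3). Compactness gives (3.1). In the same way, reducing $\delta$ if necessary, (H4) gives
$$4\delta|\pi|\le|X(z)^T\pi|+|\mathcal H(z,\pi)|\qquad\text{for all }\pi\text{ and all }z\text{ near a loose end.} \tag{3.2}$$

Define
$$G(z)=\{c(1,v):0\le c\le2,\ v\in F(z)\},\qquad e(z,w)=\operatorname{dist}(w,G(z)).$$
The multifunction $G$ is compact- and convex-valued, and is $2k$-Lipschitz with respect to $\rho$. Where it is nonempty, its support function is $2\mathcal H^+=2\max\{\mathcal H,0\}$. For $w\in\{1\}\times F(z)$ we have
$$2\mathcal H^+(z,\pi)-\langle\pi,w\rangle=|\mathcal H|+(\mathcal H-\langle\pi,w\rangle)\ge\max\{|\mathcal H|,|\langle\pi,w\rangle|\}. \tag{3.3}$$

Let $I$ be the closed interval obtained from $[\bar a,\bar b]$ by removing a short piece at each loose end. Put $W(s,z)=\{\dot{\bar z}(s)\}$ for $s\in I$, and $W(s,z)=\{1\}\times F(z)$ otherwise. Set $c_0=1+\sup|X|/\delta$, and fix a small $r_0>0$.

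A *test curve* is a tuple $(\alpha,\beta,z,y,r)$, with $z:[\alpha,\beta]\to\mathbb R^d$ absolutely continuous, $y\in S$ and $0\le r\le r_0$, such that:

* $|\alpha-\bar a|$, $|\beta-\bar b|$, $|y-\bar s|$ and $\|z-\bar z\|_\infty$ are at most $r_0$, with $\alpha=\bar a$ or $\beta=\bar b$ at a pinned end;
* $\rho(z(s),\bar z(s))\le r$ for all $s\in I$;
* for almost all $s$, the set $F(z(s))$ is nonempty and
$$\operatorname{dist}(\dot z,W(s,z))+c_0\,e(z,\dot z)\le r. \tag{3.4}$$

The parameter $s$ need not equal the time coordinate of $z(s)$. Test curves are uniformly Lipschitz. If the removed pieces and $r_0$ are small enough, (3.1)–(3.3) show that every test curve obeys
$$\delta|\pi|\le|X(z)^T\pi|+2\mathcal H^+(z,\pi)-\langle\pi,\dot z\rangle\qquad\text{for a.e. }s\text{ and all }\pi. \tag{3.5}$$

LEMMA 3.2. — *Along a test curve there is a measurable $u$ with $|u|\le e(z,\dot z)/\delta$ and $\dot z+X(z)u\in G(z)$ a.e.*

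*Proof.* — In terms of support functions, (3.5) says that $\delta B\subset G(z)-\dot z+X(z)B$. Suppose $e=e(z,\dot z)>0$, and let $\dot z-e\nu$ be the point of $G(z)$ nearest to $\dot z$. Choose $u_0\in B$ with $\dot z+\delta\nu+X(z)u_0\in G(z)$. The convex combination of these two points with weights $\delta/(e+\delta)$ and $e/(e+\delta)$ is $\dot z+X(z)\,eu_0/(e+\delta)$. So a suitable $u$ exists, and the one of least norm is measurable. ////

We measure the distance between two test curves by
$$\|z-z'\|_\infty+\|\dot z-\dot z'\|_1+\int_{\mathbb R}\hat\rho(s)\,ds+|y-y'|+|r-r'|.$$
Here $\hat\rho(s)=\min\{1,\rho(z(s),z'(s))\}$ if $s$ lies in both parameter intervals, $\hat\rho(s)=1$ if it lies in just one, and $\hat\rho(s)=0$ otherwise.

By Lemma 1.1, a Cauchy sequence has a subsequence along which, for almost every $s$, the points $z(s)$ converge with respect to $\rho$ and the velocities converge. All the defining conditions pass to the limit, so the space is complete. For the same reason, the following functional is continuous for each $\varepsilon>0$:
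$$J=\Big\{\big[(l(y)-l(\bar s)+\varepsilon^2)^+\big]^2+|(z(\alpha),z(\beta))-y|^2+\big[\max_sg^+(z(s))\big]^2+\int_\alpha^\beta e(z,\dot z)^2ds\Big\}^{1/2}.$$

The functional $J$ never vanishes. If it did, we would have $\dot z\in G(z)$, and by (3.4) the time coordinate of $z$ would increase at rate at least $1/2$. Reparametrizing by that coordinate would give an admissible arc near $\bar x$ with smaller cost.

At the reference curve $(\bar a,\bar b,\bar z,\bar s,0)$ we have $J=\varepsilon^2$. Ekeland's principle therefore provides a test curve $(\alpha,\beta,z_\varepsilon,y,r)$, within distance $\varepsilon$ of the reference curve, that minimizes $J$ plus $\varepsilon$ times the distance to itself. For small $\varepsilon$, the upper bounds involving $r_0$ are slack.

Let $w_\varepsilon(s)$ be the point of $G(z_\varepsilon(s))$ nearest to $\dot z_\varepsilon(s)$, put $Z_\varepsilon=X\circ z_\varepsilon$, and define
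$$\lambda_\varepsilon=\frac{(l(y)-l(\bar s)+\varepsilon^2)^+}J,\qquad(\pi_\varepsilon^a,-\pi_\varepsilon^b)=\frac{(z_\varepsilon(\alpha),z_\varepsilon(\beta))-y}J,$$
$$\kappa_\varepsilon=\frac{\max g^+(z_\varepsilon)}J,\qquad\pi_\varepsilon=\frac{\dot z_\varepsilon-w_\varepsilon}J.$$
Then
$$\lambda_\varepsilon^2+|\pi^a_\varepsilon|^2+|\pi_\varepsilon^b|^2+\kappa_\varepsilon^2+\|\pi_\varepsilon\|_2^2=1. \tag{3.6}$$
Since $\pi_\varepsilon$ is normal to $G(z_\varepsilon)$ at $w_\varepsilon$, we have $2\mathcal H^+(z_\varepsilon,\pi_\varepsilon)\le\langle\pi_\varepsilon,\dot z_\varepsilon\rangle$. Hence (3.5) gives
$$\delta|\pi_\varepsilon|\le|Z_\varepsilon^T\pi_\varepsilon|\quad\text{a.e.} \tag{3.7}$$

Below, constants $C$ are independent of $\varepsilon$ and of the variation.

LEMMA 3.3. — *There are a measurable function $\eta_\varepsilon$ and a nonnegative measure $\tilde\mu_\varepsilon$ of mass $\kappa_\varepsilon$, carried by $\{(s,\gamma):\gamma\in\partial^+_Xg(z_\varepsilon(s))\}$, with the following properties.*

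(a) *For almost every $s$, $\eta_\varepsilon(s)$ is a convex combination of $N+1$ vectors $Z_\varepsilon(s)^T\xi$ of norm at most $2k|\pi_\varepsilon(s)|$. Each $\xi$ is tangent to the leaf $M$ through $z_\varepsilon(s)$, and $(\xi,\pi_\varepsilon(s))\in N_{\operatorname{Gr}_MG}(z_\varepsilon(s),w_\varepsilon(s))$.*

(b) *The function*
$$m_\varepsilon(s)=Z_\varepsilon(\alpha)^T\pi_\varepsilon^a+\int_\alpha^s(\dot Z_\varepsilon^T\pi_\varepsilon+\eta_\varepsilon)+\int_{[\alpha,s]\times\mathbb R^N}\gamma\,d\tilde\mu_\varepsilon$$
*satisfies $|m_\varepsilon(\beta)-Z_\varepsilon(\beta)^T\pi_\varepsilon^b|+\|m_\varepsilon-Z_\varepsilon^T\pi_\varepsilon\|_1\le C\varepsilon$.*

(c) $\|\pi_\varepsilon\|_2^2\le C\|\pi_\varepsilon\|_1$.

(d) $(\pi_\varepsilon^a,-\pi_\varepsilon^b)\in\lambda_\varepsilon\partial l(y)+N_S(y)+\varepsilon B$.

*Proof.* — Varying $y$ alone gives (d). For the rest we omit the subscript $\varepsilon$.

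Take a Lipschitz function $\theta:[\alpha,\beta]\to\mathbb R^N$, put $\|\theta\|=\|\theta\|_\infty+\|\dot\theta\|_\infty$, and set $z^\sigma(s)=\Phi(\sigma\theta(s),z(s))$ for small $\sigma>0$. This is Lipschitz in $(\sigma,s)$, and $\rho(z^\sigma(s),z(s))\le\sigma|\theta(s)|$. Differentiating the integral equation of the flow with the aid of (F2), we get
$$\dot z^\sigma=\dot z+\int_0^\sigma\Big[X(z^{\sigma'})\dot\theta+\sum_j\theta_jA_j(z^{\sigma'})\dot z^{\sigma'}\Big]d\sigma'\quad\text{a.e.}$$
Thus $\|\dot z^\sigma-\dot z\|_\infty=O(\sigma)$. Since $A_j$ is bounded and continuous on leaves, it follows that
$$\dot z^\sigma=\dot z+\sigma Z\dot\theta+\sigma b^\sigma,\qquad\|b^\sigma\|_\infty\le C\|\theta\|_\infty+O(\sigma),\qquad b^\sigma\to\dot Z\theta\ \text{ in }L^1. \tag{3.8}$$
On increasing $r$ by $C\sigma\|\theta\|$, we obtain a test curve at distance at most $C\sigma\|\theta\|$ from the minimizer. We now estimate the change in $J$.

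Put $\varphi=e^2/2$. Its gradient in $w$ is $w$ minus the projection of $w$ on $G(z)$, and this is continuous in $(z,w)$ as $z$ ranges over a leaf. Let $\Xi(s)=J^{-1}\partial_X\varphi(\cdot,\dot z(s))(z(s))$. This multifunction is measurable, by the definition of $\partial_X$ through $\Phi$. Changing the two arguments of $\varphi$ one at a time, we find from (3.8) and Fatou's lemma that
$$\limsup_{\sigma\downarrow0}\frac1{\sigma J}\int\big[\varphi(z^\sigma,\dot z^\sigma)-\varphi(z,\dot z)\big]\le\int\Big[\langle\pi,Z\dot\theta+\dot Z\theta\rangle+\max_{\eta\in\Xi(s)}\langle\eta,\theta\rangle\Big].$$

Every element of $\Xi(s)$ has the form described in (a). To see this, let $\xi'$ be the gradient of $\varphi(\cdot,\dot z(s))$ along $M$ at a point $z'$ of differentiability. Let $w'$ be the projection of $\dot z(s)$ on $G(z')$. On $\operatorname{Gr}_MG$ we have $\varphi(z'',\dot z(s))\le|\dot z(s)-w''|^2/2$, with equality at $(z',w')$. Hence $(\xi',\dot z(s)-w')$ is a Fréchet normal there. Also $|X(z')^T\xi'|\le2k\,e(z',\dot z(s))$. Now let $z'\to z(s)$, divide by $J$, and apply Carathéodory's theorem.

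Next suppose $\kappa>0$. Let $\mathcal A$ be the compact set of pairs $(s,\gamma)$ such that $s$ maximizes $g\circ z$ and $\gamma\in\partial_X^+g(z(s))$. Apply the mean value theorem along the flow at a point $s$ maximizing $g\circ z^\sigma$. Since $\partial_X^+g$ has closed graph, the upper derivative of $\max g(z^\sigma)$ at $\sigma=0$ is at most $\max_{\mathcal A}\langle\gamma,\theta(s)\rangle$. If $\kappa=0$, the state constraint contributes nothing to first order, and the corresponding term below is omitted.

Minimality now gives, for every $\theta$,
$$\begin{aligned}0\le{}&\langle\pi^a,Z(\alpha)\theta(\alpha)\rangle-\langle\pi^b,Z(\beta)\theta(\beta)\rangle+\int\langle\pi,Z\dot\theta+\dot Z\theta\rangle\\&+\int\max_{\Xi(s)}\langle\eta,\theta\rangle+\kappa\max_{\mathcal A}\langle\gamma,\theta(s)\rangle+C\varepsilon\|\theta\|.\end{aligned}$$
The selections of $\Xi$ form a weakly compact convex set in $L^2$. The measures of mass $\kappa$ on $\mathcal A$ form a weak\* compact convex set. By the minimax theorem, one selection $\eta$ and one measure $\tilde\mu$ can replace the two maxima for all $\theta$ at once. Integration by parts then yields
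$$0\le\langle m(\beta)-Z(\beta)^T\pi^b,\theta(\beta)\rangle+\int\langle Z^T\pi-m,\dot\theta\rangle+C\varepsilon\|\theta\|.$$
Since $\theta(\beta)$ and $\dot\theta\in L^\infty$ are arbitrary, (b) follows.

For (c), take $\theta(s)=\int_\alpha^su$ with $u$ from Lemma 3.2, and write $e$ for $e(z,\dot z)$. Then $\|\theta\|_\infty+\|\dot\theta\|_1\le C\|e\|_1$. By convexity and (3.8),
$$e(z^\sigma,\dot z^\sigma)\le(1-\sigma)e+C\sigma\|e\|_1+O(\sigma^2),$$
$$\operatorname{dist}(\dot z^\sigma,W(s,z^\sigma))\le\operatorname{dist}(\dot z,W(s,z))+\sigma c_0e+C\sigma\|e\|_1+O(\sigma^2).$$
The terms $\sigma c_0e$ cancel in (3.4). So $r$ need only be increased by $C\sigma\|e\|_1+O(\sigma^2)$, and the distance moved has a bound of the same form. Minimality gives
$$0\le C\|e\|_1+J^{-1}\big(C\|e\|_1^2-\|e\|_2^2\big).$$
Divide by $J$, and use $|\pi|=e/J$ and $\|\pi\|_1\le C$. ////

### Convergence analysis

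Let $\varepsilon\to0$ along a subsequence, extending $\pi_\varepsilon$ and $\eta_\varepsilon$ by zero. By (3.6) and Lemma 3.3, we may assume that:

* $(\lambda_\varepsilon,\pi_\varepsilon^a,\pi_\varepsilon^b)\to(\lambda,\pi^a,\pi^b)$;
* $(\eta_\varepsilon,\pi_\varepsilon)\to(\eta,\pi)$ weakly in $L^2$, and $\tilde\mu_\varepsilon\to\tilde\mu$ weak\*;
* for almost every $s\in(\bar a,\bar b)$, we have $\rho(z_\varepsilon(s),\bar z(s))\to0$, $\dot z_\varepsilon(s)\to\dot{\bar z}(s)$ and $m_\varepsilon(s)-Z_\varepsilon(s)^T\pi_\varepsilon(s)\to0$.

Then $w_\varepsilon\to\dot{\bar z}$ a.e., and (F2) shows that $\dot Z_\varepsilon\to\dot Z$ boundedly a.e. Condition (2.4) is the limit of Lemma 3.3 (d).

The measure $\tilde\mu$ is carried by the graph of $\partial_X^+g(\bar z(\cdot))$ over $[\bar a,\bar b]$. Let $\mu$ be its first marginal, and $\gamma(t)$ the barycentre of its conditional measure at $t$. This gives (2.5). The functions $m_\varepsilon$ are uniformly bounded and converge to $m$ a.e., and $m_\varepsilon(\beta)\to m(\bar b)$. Hence Lemma 3.3 (b) gives (2.2).

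For almost every $s$, (3.7) shows that $\limsup|\pi_\varepsilon(s)|\le|m(s)|/\delta$. The tangent vectors $\xi$ of Lemma 3.3 (a) are then bounded too, since $X$ has constant rank on $M_s$. The limiting normal cone has closed graph, so each cluster point of $(\eta_\varepsilon(s),\pi_\varepsilon(s))$ lies in
$$\operatorname{co}\{(Z^T\xi,\pi'):Z^T\pi'=m(s),\ (\xi,\pi')\in N_{\operatorname{Gr}_{M_s}G}(\bar z(s),\dot{\bar z}(s))\}.$$
The cluster points form a compact set. By Mazur's theorem, $(\eta(s),\pi(s))$ lies in their convex hull for almost every $s$. In particular
$$|\pi|\le|m|/\delta,\qquad|\eta|\le2k|m|/\delta\qquad\text{a.e.} \tag{3.9}$$

The map $(z,c,v)\mapsto(z,c(1,v))$ is a diffeomorphism near $c=1$. It shows that $(\xi,\pi')$ is normal to $\operatorname{Gr}_{M_s}G$ at $(\bar z,\dot{\bar z})$ exactly when $\pi'=(-\langle p',\dot{\bar x}\rangle,p')$ and $(\xi,p')$ is normal to $\operatorname{Gr}_{M_s}F$ at $(\bar z,\dot{\bar x})$. This proves (2.3). Since $F$ is convex-valued and continuous on $M_s$, each such $p'$ is normal to $F(\bar z)$ at $\dot{\bar x}$. This proves (2.1).

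We turn to (2.6), and suppose that the right end is loose.

Assume first that $\mathcal H_*(\bar z(\bar b),\pi^b)>c>0$. Near $\bar z(\bar b)$, the multifunction $\{v\in F(z):\langle\pi^b,(1,v)\rangle\ge c\}$ is Borel, bounded and upper semicontinuous in $x$, with nonempty compact convex values. It therefore has a trajectory issuing from $z_\varepsilon(\beta)$ [13, §5]. Append a piece of duration $\sigma$ to $z_\varepsilon$. The result is a test curve with the same $r$, at distance at most $C\sigma$. Only the endpoint term of $J$ changes, and $J$ changes by at most
$$\sigma(-c+C|\pi_\varepsilon^b-\pi^b|)+O(\sigma^2).$$
For small $\varepsilon$ this contradicts minimality.

Assume next that $\mathcal H^*(\bar z(\bar b),\pi^b)<-c<0$, and delete the last piece of duration $\sigma$ from $z_\varepsilon$. On that piece $\dot z_\varepsilon$ is within $r\le\varepsilon$ of $\{1\}\times F(z_\varepsilon)$. The last two terms of $J$ do not increase. So $J$ changes by at most
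$$\sigma(-c+C\varepsilon+C|\pi_\varepsilon^b-\pi^b|)+O(\sigma^2),$$
again a contradiction. The left end is treated in the same way, with time reversed.

It remains to prove nontriviality. Suppose that $\lambda=0$, $\pi=0$ and $\mu=0$. By (2.2) and (3.9), $m=0$ and $\eta=0$ a.e. Hence $Z(\bar a)^T\pi^a=Z(\bar b)^T\pi^b=0$, so $\pi^a$ and $\pi^b$ are normal to their leaves.

At a loose end, (2.6) and (H4) force $\pi^\tau=0$. At a pinned end, $\pi^\tau_\varepsilon$ is a multiple of a chord of $M_\tau$ whose ends tend to $\bar z(\tau)$. Its limit is therefore tangent as well as normal, and vanishes.

Also $\kappa_\varepsilon\to0$, and (3.7) gives $\delta\|\pi_\varepsilon\|_1\le\|m_\varepsilon\|_1+C\varepsilon\to0$. By Lemma 3.3 (c), $\|\pi_\varepsilon\|_2\to0$. This contradicts (3.6). Rescaling the multipliers completes the proof of Theorem 3.1. ////

## IV. PROOF OF THEOREM 2.1

In view of Theorem 3.1, it suffices to prove the following. The dimensions $d$ and $n$ are now unrelated.

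PROPOSITION 4.1. — *Let $F:\mathbb R^d\rightrightarrows\mathbb R^n$ satisfy* (H1). *Then $F$ is Lipschitz along a frame with finitely many subanalytic leaves, and $U$ is one of them if it is nonempty.*

It is not enough that $F$ be locally Lipschitz on each stratum. The Lipschitz ranks may blow up at the frontier, and the fields must move all the strata together.

We call globally subanalytic sets and maps *definable*; bounded subanalytic sets are of this kind. We use their standard properties [14]: closure under first-order definitions, $C^1$ cell decomposition, definable choice, dimension of fibres, uniform finiteness, and the Łojasiewicz inequality. We also use the existence of Lipschitz stratifications ([22]; see also [19], [20], [21]) in the following form.

**(S)** *Given a closed ball $Q\subset\mathbb R^D$ and finitely many definable subsets, there are closed definable sets $\varnothing=Q^{-1}\subset Q^0\subset\dots\subset Q^D=Q$ with these properties. Each $Q^j\setminus Q^{j-1}$ is empty or a $j$-dimensional $C^2$ submanifold, whose components are called strata. Each given subset is a union of strata. Every Lipschitz vector field on some $Q^j$ that is tangent to the strata extends to a Lipschitz vector field on $Q$ that is tangent to the strata.*

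The first lemma controls the infinitely many functions $H(\cdot,p)$ by finitely many.

LEMMA 4.2. — *The set $\{z:F(z)\ne\varnothing\}$ is a finite disjoint union of definable $C^1$ submanifolds $M$. Each carries a bounded definable $C^1$ map $f:M\to\mathbb R^q$ such that*
$$|H(\zeta(1),p)-H(\zeta(0),p)|\le C\int_0^1|(f\circ\zeta)'|\,ds \tag{4.1}$$
*for all $|p|\le1$ and all Lipschitz curves $\zeta$ in $M$.*

*Proof.* — By cell decomposition and induction on dimension, it suffices to treat a dense open definable subset of a cell. Using coordinates on the cell, we may assume that it is an open set $O\subset\mathbb R^j$, with $j\ge1$.

Let $P$ be the open unit ball of $\mathbb R^n$. The function $H$ is bounded on $O\times P$, and Lipschitz in $p$ with some rank $R$. It is $C^1$ on a dense open definable set $\Omega\subset O\times P$. We repeatedly remove closed nowhere dense definable sets from $O$.

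First, we may assume that each fibre $\Omega_z$ is dense in $P$. We may also assume that $F$ is continuous on $O$. Indeed, for each rational $p$ the function $H(\cdot,p)$ is continuous off a nowhere dense set. The discontinuities of $F$ thus form a meagre definable set, which is nowhere dense.

Next we may assume that
$$K(z)=\{\nabla_zH(z,p):p\in\Omega_z\}$$
is bounded for each $z$. Otherwise $K(z)$ would be unbounded for all $z$ in some cube. Definable choice would give $p(z,\tau)\in\Omega_z$ with $|\nabla_zH(z,p(z,\tau))|\ge1/\tau$ for $0<\tau<1$. Put $\varphi(z,\tau)=H(z,p(z,\tau))$. For each $\tau$, the chain rule gives
$$1/\tau\le|\nabla_z\varphi|+R|D_zp|\qquad\text{for a.e. }z.$$
But $\varphi$ and the components of $p$ are bounded definable families. On lines parallel to the axes, they have a uniformly bounded number of intervals of monotonicity. The integral of the right side over the cube is therefore bounded independently of $\tau$, which is absurd.

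Since $K(z)$ is bounded, it contains a basis of its linear span whose volume is at least half the supremum of such volumes. By Cramer's rule, there are $p_1(z),\dots,p_j(z)\in\Omega_z$ such that each element of $K(z)$ is a linear combination of the vectors $\nabla_zH(z,p_i(z))$, with coefficients in $[-2,2]$. Choose the $p_i$ definably, and shrink $O$ so that they are $C^1$. Define
$$f(z)=\big(p_i(z),\,H(z,p_i(z))\big)_{1\le i\le j}.$$
The chain rule gives
$$|\langle\nabla_zH(z,p),Y\rangle|\le C|Df(z)Y|\qquad\text{for all }(z,p)\in\Omega,\ Y\in\mathbb R^j. \tag{4.2}$$

For a dense set of $p$, the set $\{z:(z,p)\notin\Omega\}$ is nowhere dense and definable. Almost every line in a given direction then meets it in a finite set. As $H(\cdot,p)$ is continuous, (4.2) shows that it is locally Lipschitz. Since $Df$ is continuous, (4.2) extends to its generalized gradients. This gives (4.1) for a dense set of $p$, and hence for all. ////

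LEMMA 4.3. — *For a stratification as in* (S), *there are finitely many Lipschitz vector fields on $Q$ which are tangent to the strata, are $C^1$ on each stratum, and span every tangent space.*

*Proof.* — Let $\Sigma$ be a stratum of dimension $j$, and let $\Pi(z)$ be the orthogonal projection on $T_z\Sigma$. The set $\Sigma$ is open in $Q^j$. So for a compactly supported $C^1$ function $\chi$ on $\Sigma$, the fields $\chi\Pi e_i$, extended by zero, are Lipschitz on $Q^j$. Summing a locally finite partition of unity with small positive weights, we obtain such fields with $\chi>0$ throughout $\Sigma$. They span its tangent spaces. It remains to extend them, one dimension at a time.

Suppose a field is Lipschitz on $Q^{j'-1}$, tangent to the strata, and $C^1$ on each. Extend it by (S) to a field $V$ on $Q^{j'}$, and consider a stratum $\Sigma'$ of dimension $j'$. Choose a positive continuous function $\varrho$ on $\Sigma'$ with $\varrho(z)<\operatorname{dist}(z,Q^{j'}\setminus\Sigma')$. Take it so small that each $z'\in\Sigma'$ within $\varrho(z)$ of $z$ is joined to $z$ in $\Sigma'$ by a path of length at most $2|z-z'|$.

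Mollification in charts and a partition of unity give a $C^1$ map $Y$ on $\Sigma'$ with bounded derivative, as close to $V$ as any prescribed positive continuous function. Put $\tilde V=\Pi Y$, where $\Pi$ now refers to $\Sigma'$. Differentiating $V=\Pi V$ shows that $(D\Pi)V$ is bounded. We can therefore arrange that $\tilde V$ has bounded derivative and that $|\tilde V-V|\le\varrho$.

Do this on each stratum of dimension $j'$, and set $\tilde V=V$ and $\varrho=0$ on $Q^{j'-1}$. The difference $\tilde V-V$ is Lipschitz on $Q^{j'}$. Indeed, if $|z-z'|\le\max\{\varrho(z),\varrho(z')\}$, we integrate along a short path. Otherwise its increment is at most $\varrho(z)+\varrho(z')\le2|z-z'|$. Thus $\tilde V$ is the required extension. ////

*Proof of Proposition 4.1.* — Take $M$ and $f$ from Lemma 4.2. Let $\Delta(z)$ be the distance from $z$ to the compact set $\overline M\setminus M$, with $\Delta=1$ if that set is empty. The function $\Delta/(1+|Df|)$ extends continuously by zero to $\overline M$. By the Łojasiewicz inequality, $\Delta^i|Df|$ is bounded for some integer $i\ge1$.

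Put $\psi=\Delta^i$, and divide $M$ into definable $C^1$ submanifolds $M'$ on which $\Delta$ is $C^1$. On each $M'$, the function $\psi$ and the components of $\psi f$ are bounded and have bounded derivatives. Let $\varphi$ denote any one of these finitely many functions.

Choose a ball $Q\subset\mathbb R^{d+1}$, centred at the origin, whose interior contains the closures of all the sets $M'\times\{0\}$ and of the graphs of all the $\varphi$. Write $Q\cap(\mathbb R^d\times\{0\})=Q_0\times\{0\}$. Apply (S) to these sets and graphs, together with $Q_0\times\{0\}$ and the definable set $U\times\{0\}$.

Let $V$ be one of the fields of Lemma 4.3. On $Q_0\times\{0\}$ it has the form $(X(z),0)$, and $X(z)$ is tangent to $M'$ when $z\in M'$. At $(z,\varphi(z))$ it is tangent to the graph of $\varphi$, so it equals $(Y,D\varphi(z)Y)$ for some $Y\in T_zM'$. These two points are at distance $|\varphi(z)|$, and $V$ is Lipschitz. Therefore
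$$|Y-X(z)|+|D\varphi(z)Y|\le C|\varphi(z)|.$$
Since $D\varphi$ is bounded, we conclude that
$$|D\varphi(z)X(z)|\le C|\varphi(z)|. \tag{4.3}$$
Applying this to $\psi$ and to $\psi f$ gives
$$|Df\,X|=\frac{|D(\psi f)X-f\,D\psi\,X|}{\psi}\le C|f|\le C'.$$

By (4.1), $F$ is locally Lipschitz on each stratum of $Q_0$ on which it is nonempty. Wherever the gradient along that stratum exists,
$$|\langle\nabla H(z,p),X(z)\rangle|\le C\qquad(|p|\le1). \tag{4.4}$$

We now assemble the frame. Its leaves are $U$, the strata of $Q_0$ outside $U$, and $\mathbb R^d\setminus Q_0$. Extend the fields $X$ outside $Q_0$ by composing with the radial retraction. Let $\ell\ge1$ be a continuous majorant on $U$ of the local Lipschitz rank of $F$.

On the open set $U\cup(\mathbb R^d\setminus Q_0)$, smooth the fields while keeping their derivatives bounded. Make the error smaller than $1$, than the distance to the complement of this set, and, on $U$, than $1/\ell$. The fields remain Lipschitz, and (4.4) persists almost everywhere on $U$ with a larger constant. Finally, adjoin the fields $\chi e_1,\dots,\chi e_d$. Here $\chi$ is a bounded nonnegative Lipschitz $C^1$ function, positive exactly on this open set, with $\chi\ell\le1$ on $U$.

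The resulting fields are bounded, Lipschitz and $C^1$ on each leaf, and they satisfy (F1). Let $A_j(z)$ be the derivative of $X_j$ along the leaf, composed with the projection on its tangent space. It is bounded, and continuous on each leaf. The set of times at which a curve $\zeta$ lies in a given leaf has only countably many isolated points. At every other such time, if $\zeta$ and $X_j\circ\zeta$ are differentiable, then $\dot\zeta$ is tangent to the leaf and $(X_j\circ\zeta)'=A_j\dot\zeta$. There are finitely many leaves, so (F2) holds.

By continuity of the fields, (4.4) extends to the generalized gradients of $H(\cdot,p)$ on each leaf. Solutions of $\dot\zeta\in X(\zeta)B$ stay in one leaf, so integration gives
$$|H(z,p)-H(z',p)|\le k\rho(z,z')\qquad(|p|\le1)$$
whenever $\rho(z,z')<\infty$ and $F(z)\neq\varnothing$. On the remaining leaves $F$ is empty. Thus $F$ is Lipschitz along the frame. ////

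Proposition 4.1 and Theorem 3.1 together prove Theorem 2.1.

*Proof of Corollary 2.2.* — Apply Proposition 4.1 to $F$ as a function of $x$ in case (a), and of $(t,x)$ in case (b). Multiply the leaves by the axes of the variables on which $F$ does not depend, namely the cost and, in case (a), the time. Adjoin the unit fields along those axes. Then $F$ is Lipschitz along the product frame, and both ends are pinned.

A normal to a leaf has the form $\nu=(-h,p,0)$. In case (a), $h=0$ and $\mathcal H(\bar z(t),\nu)\ge\delta|p|$ a.e. In case (b), $\mathcal H(\bar z(t),\nu)-\langle\nu,\dot{\bar z}(t)\rangle\ge\delta|p|$ a.e., and if $p=0$ then $\langle\nu,\dot{\bar z}\rangle=-h\neq0$. So (H3) holds, and Theorem 3.1 applies.

By (2.2) and (2.3), the momenta of the adjoined unit fields are constant. By (2.4), that of the cost equals $-\lambda$. In case (b), if $\lambda=0$, then (2.1) forces $p=0$ and $h=0$, contrary to nontriviality. ////
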